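\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Price Discrimination Theorem\\
for Energy Consumption with Peer Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhou, Roozbehani, Dahleh,
and Tomlin on the individual prices that maximize the profit of an
electricity provider whose users compare themselves with their neighbors.
The proof applies the inequality of arithmetic and geometric means to each
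link of the network, with weights taken from the claimed optimal
consumption. It needs no eigenvalue estimate, no Matrix Inversion Lemma, and
no separate argument that every user is served. We show that the price
formula, when defined, is the unique maximizer over all real prices if it
satisfies the original assumption that each price is below the user's
marginal utility at zero, or more generally if the claimed consumption is
nonnegative. It is therefore optimal among nonnegative prices whenever it is
also nonnegative itself. Examples show that these sign conditions cannot be
dropped, and that the original profit formula for symmetric networks needs a
further condition, such as a common peer effect strength.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Reports that compare a household's electricity usage with that of its
neighbors make the demands of different households interdependent. A provider
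that lowers one user's price then changes the consumption of everyone whom
this user influences, and so its prices have to be chosen jointly.

Zhou, Roozbehani, Dahleh, and Tomlin \cite{ZRDT} describe this situation as a
two-stage game. Their central result \cite[Theorem 2]{ZRDT}, on which their
analysis of network uncertainty and of efficiency rests, gives the optimal
prices, consumption, and profit under perfect price discrimination. Its proof
is a sketch: substitute linear demand into the profit, optimize over prices,
and rearrange with the Matrix Inversion Lemma. A complete proof must also
show that the stationary point is a global maximum. This is not automatic,
since the profit in this model can fail to be concave.

The closest earlier result is the pricing formula of Candogan, Bimpikis, and
Ozdaglar \cite[Theorem 2]{CBO} for constant marginal cost; see also Bloch and
Qu\'erou \cite{BQ}. The simplest detailed proof of this type that we know is
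that of Cai, Zhang, and Wai \cite{CZW}, who allow concave interactions. They
show by perturbing prices that every user is served at an optimum, change
variables from prices to consumptions, and obtain concavity from the
Gershgorin Circle Theorem under a diagonal dominance assumption. Bloch and
Shabayek \cite{BS} assume an eigenvalue bound for a related planning problem.
The theorem of \cite{ZRDT} includes neither hypothesis.

In this paper, we observe that the claimed solution certifies its own
optimality. The price assumption of \cite{ZRDT} makes the claimed consumption
positive, and its entries are then the right weights for a one-line
comparison with every other outcome. The ingredients are known. The change of
variables appears in \cite{CZW}, and contraction arguments for the users'
game in \cite{CZW,BM}. The weighted inequality is a finite form of the ground
state representation on graphs \cite{HK}, and expresses a classical criterion
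for M-matrices \cite[Chapter 6]{BP}. Our contribution is to apply it to the
claimed optimum, which removes both the perturbation argument and the
spectral analysis. The only result we use without proof is Banach's fixed
point theorem.

Section \ref{sec:model} recalls the model and states the pricing theorem.
Section \ref{sec:statements} gives a converse and treats symmetric networks
and identical users. Section \ref{sec:comparison} compares our statement and
proof with earlier ones, and Section \ref{sec:conclusion} concludes. The
Appendix contains the proofs.

\section{Game-Theoretic Model}
\label{sec:model}
\subsection{Players}
The model is that of \cite{ZRDT}. The users $i\in\{1,\ldots,n\}$ are linked
by a nonnegative matrix $W=(w_{ij})$ with zero diagonal and unit row sums. At
unit price $p_i$, consuming $x_i\geq0$ gives user $i$ the payoff
\begin{equation}\label{eq:payoff}
u_i=a_ix_i-b_ix_i^2-p_ix_i+\gamma_ix_i\Big(\sum_jw_{ij}x_j-x_i\Big),
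\end{equation}
where $a_i,b_i>0$ and $\gamma_i\geq0$. The provider earns
\begin{equation*}
\Pi=\sum_i\big(p_ix_i-c_ix_i^2\big),\qquad c_i\geq0.
\end{equation*}
Let $B=\mathrm{diag}(2b_i)$, $\Gamma=\mathrm{diag}(\gamma_i)$,
$C=\mathrm{diag}(c_i)$, and
\begin{gather*}
A=B+2\Gamma-\Gamma W,\qquad M=C+\tfrac12(A+A^\top),\\
f(\bx)=\ba^\top\bx-\bx^\top M\bx.
\end{gather*}
The matrix $M=(m_{ij})$ is symmetric, and $m_{ij}\leq0$ for $i\neq j$.
Inequalities between vectors hold in every entry.

\subsection{Two-Stage Game}
\begin{enumerate}
\item The provider announces a price vector $\bp$.
\item The users play a Nash equilibrium of the game with payoffs
\eqref{eq:payoff}.
\end{enumerate}
Since $u_i$ is a strictly concave parabola in $x_i$, the equilibria of the
second stage are the solutions of
\begin{equation}\label{eq:br}
x_i=\max\bigg\{0,\;
\frac{a_i-p_i+\gamma_i\sum_jw_{ij}x_j}{2(b_i+\gamma_i)}\bigg\}
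\quad\forall\,i.
\end{equation}
In \cite{ZRDT}, the first stage is posed over $\bp\geq\bo$ and solved over
$\bp\in\R^n$. We treat both versions.

\subsection{Subgame-Perfect Equilibrium}
\begin{assumption}\label{as:price}
$\bp<\ba$.
\end{assumption}
This is the price condition of \cite[Assumption 1]{ZRDT}. We impose it only
where stated, and never on the competing prices. The other condition made
there, $b_i>\gamma_i$, is not needed.

\begin{lemma}[Second Stage]\label{lem:stage}
Every $\bp\in\R^n$ has a unique equilibrium $\bx(\bp)$, and the resulting
profit is $\Pi(\bp)=f(\bx(\bp))$. If $\by\geq\bo$, then
$\bx(\ba-A\by)=\by$.
\end{lemma}

\begin{lemma}[Weighted Inequality]\label{lem:key}
If $\by>\bo$ and $M\by=\ba/2$, then for all $\bz\in\R^n$,
\begin{equation}\label{eq:key}
f(\by)-f(\by+\bz)=\bz^\top M\bz\geq\sum_i\frac{a_i}{2y_i}z_i^2.
\end{equation}
\end{lemma}

\begin{theorem}[Perfect Price Discrimination]\label{thm:main}
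Suppose that
\begin{equation*}
Z=M^{-1}=\Big[C+B+2\Gamma-\frac{W^\top\Gamma+\Gamma W}{2}\Big]^{-1}
\end{equation*}
exists, and put
\begin{align}
\bp^\ast&=\frac{\ba}{2}+CZ\frac{\ba}{2}-W^\top\Gamma Z\frac{\ba}{4}
+\Gamma WZ\frac{\ba}{4},\label{eq:price}\\
\bx^\ast&=Z\frac{\ba}{2}.\label{eq:cons}
\end{align}
If $\bp^\ast$ satisfies Assumption \ref{as:price}, or more generally if
$\bx^\ast\geq\bo$, then $\bp^\ast$ is the unique maximizer of $\Pi$ over
$\R^n$. It induces the consumption $\bx^\ast>\bo$ and the profit
\begin{equation}\label{eq:profit}
\Pi^\ast=\tfrac14\ba^\top Z\ba.
\end{equation}
In particular, if also $\bp^\ast\geq\bo$, it is the unique maximizer over
$\bp\geq\bo$. If $\Gamma W$ is symmetric, \eqref{eq:profit} reads
\begin{equation}\label{eq:sym}
\Pi^\ast=\tfrac14\ba^\top(C+B+2\Gamma-\Gamma W)^{-1}\ba.
\end{equation}
\end{theorem}

The terms of \eqref{eq:price} are the four identified in \cite{ZRDT}: a base
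price, a charge for production cost, a discount for influencing others, and a
markup for being influenced.

Nonnegativity of \eqref{eq:price} and \eqref{eq:cons} is plainly necessary
for them to solve the game with $\bp\geq\bo$, and Theorem \ref{thm:main}
shows that it is sufficient. The theorem therefore covers every instance in
which these two formulas are correct.

\section{Theoretical Statements}
\label{sec:statements}
The proof of Theorem \ref{thm:main} does not depend on this section.

Because prices are chosen within the game, Assumption \ref{as:price} can also
be read as a condition on the maximizer, rather than on the formula. For an
interior maximizer this reading gives the same result, and even the existence
of $Z$ follows.

\begin{theorem}[Converse]\label{thm:converse}
Let $\hat\bp<\ba$ be a local maximizer of $\Pi$ on $\R^n$, for instance a
maximizer over $\bp\geq\bo$ with $\bo<\hat\bp<\ba$. Then $Z$ exists and
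$\hat\bp=\bp^\ast$, so Theorem \ref{thm:main} applies.
\end{theorem}

Next, \cite{ZRDT} states \eqref{eq:sym} for $W=W^\top$. If the $\gamma_i$
differ, this does not make $\Gamma W$ symmetric, and \eqref{eq:sym} can fail.
The following result determines when it holds.

\begin{theorem}[Symmetric Networks]\label{thm:sym}
\emph{(a)} If $\Gamma W$ is symmetric, for instance if $W=W^\top$ and
$\Gamma=\gamma I$, then $Z$ exists, $\bx^\ast\geq\bo$, and $\bp^\ast>\bo$.
Hence all conclusions of Theorem \ref{thm:main} hold without Assumption
\ref{as:price}.

\emph{(b)} For any $W$, under the hypotheses of Theorem \ref{thm:main}, the
right side of \eqref{eq:sym} is at most $\Pi^\ast$, with equality if and only
if $\Gamma W\bx^\ast=W^\top\Gamma\bx^\ast$.
\end{theorem}

Lemma \ref{lem:stage} also gives a one-line proof that peer effects reduce
the consumption of identical users at a common price. In
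\cite[Theorem 6]{ZRDT}, this is approached by differentiating a matrix
inverse and estimating row sums.

\begin{theorem}[Identical Users]\label{thm:identical}
If all users have the same parameters $a,b,\gamma$ and pay the same price
$p<a$, then $x_i=(a-p)/(2b+\gamma)$ for every $i$ and every $W$. This is
strictly decreasing in $\gamma$.
\end{theorem}

The common price is implicit in \cite{ZRDT} and cannot be omitted. For $n=2$,
$b=1$, and $\ba-\bp=(1,4)^\top$, the first user consumes $1/2$ at $\gamma=0$
and $4/7$ at $\gamma=1/2$.

\section{Comparison of Statements and Proofs}
\label{sec:comparison}
\subsection{Examples}
Consider two users with $w_{12}=w_{21}=1$ and
\begin{equation*}
(b_1,c_1,\gamma_1)=(3,2,2),\qquad
(b_2,c_2,\gamma_2)=(\tfrac18,\tfrac14,0).
\end{equation*}
Then $W=W^\top$, $b_i>\gamma_i$, and
\begin{equation*}
A=\begin{bmatrix}10&-2\\0&1/4\end{bmatrix},\qquad
M=\begin{bmatrix}12&-1\\-1&1/2\end{bmatrix}.
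\end{equation*}
\begin{itemize}
\item \textbf{Case 1}: For $\ba=(16,2)^\top$, we obtain
$\bx^\ast=(1,4)^\top$ and $\bp^\ast=(14,1)^\top$. All assumptions of
\cite{ZRDT} hold, but $M$ is not diagonally dominant. The optimal profit is
$12$, whereas the right side of \eqref{eq:sym} is $10$.
\item \textbf{Case 2}: For $\ba=(38,1)^\top$, we obtain
$\bx^\ast=(2,5)^\top$ and $\bp^\ast=(28,-1/4)^\top<\ba$. The formula is
optimal over $\R^n$, but infeasible if prices must be nonnegative.
\item \textbf{Case 3}: If instead $b_2=c_2=1/48$, then $\det M=-1/4$ and
every entry of $Z$ is negative. Formula \eqref{eq:cons} gives negative
consumption for every $\ba>\bo$, although $b_i>\gamma_i$ still holds.
\end{itemize}
Cases 1 and 2 show that the statement printed in \cite{ZRDT} needs the two
qualifications made in Theorem \ref{thm:main}, one for \eqref{eq:sym} and one
for the constraint $\bp\geq\bo$. Case 3 shows that the condition
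$b_i>\gamma_i$ cannot replace Assumption \ref{as:price}.

\subsection{Proof Steps}
If one assumes that demand is linear and that $M$ is positive definite,
completing the square already gives \eqref{eq:cons}. The work in a full proof
lies in justifying these two assumptions and in recovering the prices. Each
of these steps becomes shorter.
\begin{itemize}
\item \textbf{Unserved users}: In \cite[Lemma 2]{CZW}, following \cite{CBO},
they are excluded by constructing a better price vector and verifying its
equilibrium. Here they need not be excluded. They pay nothing, so
$\Pi(\bp)=f(\bx(\bp))$ holds for all $\bp$.
\item \textbf{Global optimality}: In \cite[Proposition 1]{CZW}, the
eigenvalues of the Hessian are bounded under a diagonal dominance hypothesis,
whose analogue fails in Case 1. Here the termwise inequality \eqref{eq:key}
suffices, with no added hypothesis.
\item \textbf{Price formula}: In \cite{ZRDT}, it comes from the Matrix
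Inversion Lemma. Here it is the equation $M\bx^\ast=\ba/2$, rearranged.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}
We proved the price discrimination theorem of \cite{ZRDT} by using the
claimed consumption as a system of weights on the network. The formulas for
price and consumption solve the game with nonnegative prices exactly when
they are defined and nonnegative. The argument does not give the constrained
optimum when one of them has a negative entry.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:stage}}
The right side of \eqref{eq:br} maps $\R^n$ to itself and is
$\frac12$-Lipschitz in the maximum norm, because $W$ is nonnegative with unit
row sums. By Banach's theorem, a contraction of $\R^n$ has exactly one fixed
point $\bx$. For each $i$, \eqref{eq:br} gives $x_i=0$ or
$p_i=(\ba-A\bx)_i$. Therefore
\begin{equation*}
\Pi(\bp)=\bx^\top(\ba-A\bx)-\bx^\top C\bx=f(\bx).
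\end{equation*}
Finally, if $\by\geq\bo$ and $\bp=\ba-A\by$, the fraction in \eqref{eq:br}
evaluated at $\by$ equals $y_i$, so $\by$ is the fixed point.
\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:key}}
The equality follows by expanding $f$ with $\ba=2M\by$. The inequality of
arithmetic and geometric means gives
\begin{equation*}
z_iz_j\leq\frac12\Big(\frac{y_j}{y_i}z_i^2+\frac{y_i}{y_j}z_j^2\Big),
\end{equation*}
with equality for $i=j$. Multiply by $m_{ij}$, which is nonpositive for
$i\neq j$, and sum over $i,j$. Since $M$ is symmetric,
\begin{equation*}
\bz^\top M\bz\geq\sum_i\frac{z_i^2}{y_i}\sum_jm_{ij}y_j
=\sum_i\frac{a_i}{2y_i}z_i^2.\tag*{$\square$}
\end{equation*}

\subsection*{Proof of Theorem \ref{thm:main}}
Write $\by=\bx^\ast$. As $M=A+C+\frac12(\Gamma W-W^\top\Gamma)$, the equation
$M\by=\ba/2$ rearranges to
\begin{equation}\label{eq:rearranged}
\ba-A\by=\frac{\ba}{2}+C\by+\frac12(\Gamma W-W^\top\Gamma)\by=\bp^\ast.
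\end{equation}

Either hypothesis gives $\by>\bo$. If $\bp^\ast<\ba$, a smallest entry $y_i$
satisfies $0<(A\by)_i\leq(2b_i+\gamma_i)y_i$. If $\by\geq\bo$, an entry
$y_i=0$ would give $a_i/2=(M\by)_i\leq0$.

By Lemma \ref{lem:stage}, $\bx(\bp^\ast)=\by$. By both lemmas, every
$\bp\in\R^n$ satisfies
\begin{equation*}
\Pi(\bp)=f(\bx(\bp))\leq f(\by)=\Pi(\bp^\ast).
\end{equation*}
Equality forces $\bx(\bp)=\by>\bo$, and then \eqref{eq:br} gives
$\bp=\ba-A\by=\bp^\ast$. Lastly, $f(\by)=\ba^\top\by/2$ is
\eqref{eq:profit}, and $M=C+A$ if $\Gamma W$ is symmetric, which gives
\eqref{eq:sym}.
\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:converse}}
Let $\by=\bx(\hat\bp)$. Since $\hat\bp<\ba$, \eqref{eq:br} gives $\by>\bo$
and $\hat\bp=\ba-A\by$. For all $\bx$ near $\by$, Lemma \ref{lem:stage}
yields $f(\bx)=\Pi(\ba-A\bx)\leq\Pi(\hat\bp)=f(\by)$. Hence the gradient
$\ba-2M\by$ vanishes. By \eqref{eq:key}, $M\bz=\bo$ implies $\bz=\bo$, so $Z$
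exists and $\by=\bx^\ast$. Now \eqref{eq:rearranged} gives
$\hat\bp=\bp^\ast$.
\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:sym}}
(a) Here $M=C+A$. If $M\bv\geq\bo$, a smallest entry $v_i$ satisfies
$0\leq(M\bv)_i\leq(c_i+2b_i+\gamma_i)v_i$, so $\bv\geq\bo$. Applying this to
$\pm\bv$ for $\bv$ in the kernel shows that $M$ is invertible. Applying it to
$\bx^\ast$ gives $\bx^\ast\geq\bo$. Thus $\bp^\ast=\ba/2+C\bx^\ast>\bo$.

(b) The matrix $N=C+A$ has the same quadratic form as $M$, so it is
invertible by \eqref{eq:key} with $\by=\bx^\ast$. For $\bv=N^{-1}\ba/2$,
\begin{equation*}
f(\bv)=\ba^\top\bv-\bv^\top N\bv=\tfrac14\ba^\top N^{-1}\ba,
\end{equation*}
which is the right side of \eqref{eq:sym}. By \eqref{eq:key},
$f(\bv)\leq\Pi^\ast$, with equality if and only if $\bv=\bx^\ast$. The latter
is equivalent to $(M-N)\bx^\ast=\bo$, and
$M-N=\frac12(\Gamma W-W^\top\Gamma)$.
\hfill$\square$

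\subsection*{Proof of Theorem \ref{thm:identical}}
Since $A\mathbf{1}=(2b+\gamma)\mathbf{1}$, apply Lemma \ref{lem:stage} with
$\by=\frac{a-p}{2b+\gamma}\mathbf{1}$.
\hfill$\square$

\end{document}
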